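\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\dd}{\,{\rm d}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\V}{\mathbb{V}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Self-Confirming Correlations]{Self-Confirming Correlations In A Mean Field Game of Portfolio Trading}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the Mean Field Game of Lehalle and Mouzouni, the crowd biases the naive estimate of the covariance of returns, yet traders measure their risk with the fundamental covariance. We let them use the estimate instead, and call a covariance \emph{self-confirming} when the trading it induces reproduces it. Preferences are identical, costs are quadratic and orders are completed by the close. A self-confirming covariance always exists. If the day is long enough, it is unique for all order distributions and all sampling frequencies if and only if the ratio of permanent to instantaneous market impact is the same for every asset. With equal ratios and an infinite horizon, it solves a strictly convex program and repeated estimation converges to it. For two independent assets with independent orders, in the limit of a long and finely sampled day, there are exactly one or exactly three, according to an explicit threshold. Finally, for two assets with unequal ratios, fine sampling and large orders in the asset with the smaller ratio produce two stable self-confirming correlations of opposite signs, whatever the fundamental correlation. We compute their limit in closed form.
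\end{abstract}

\maketitle

\section{Introduction}

The theory of optimal liquidation, which goes back to \cite{BL,AC}, weighs the cost of trading fast against the risk of waiting. For a portfolio this risk is measured by a covariance matrix, and correlations change the schedule: a trader with a large order in one asset opens a temporary hedge in another (see \cite{Gueant}). Cardaliaguet and Lehalle \cite{CL} placed a continuum of single-asset traders in a Mean Field Game (MFG). Lehalle and Mouzouni \cite{LM} extended the game to portfolios. They showed that the equilibrium flows add an excess term to the naive intraday estimate of the covariance, much as distressed selling does in \cite{CW}.

Two covariance matrices therefore coexist in \cite{LM}. Traders optimize with the fundamental one, while the data deliver the perceived one. A dealing desk, however, takes its risk model from the data. In this paper we ask what happens when the crowd trades on the covariance that it perceives. Do the fundamentals and the orders still determine the perceived correlations? Or can a correlation be observed only because traders believe in it?

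We keep the setting of \cite[Section 3]{LM}, with identical preferences, quadratic costs and random daily orders, and we require orders to be completed by the close. A risk model is \emph{self-confirming} if it equals the naive estimate computed from the prices it generates. One always exists. Uniqueness is governed by the \emph{impact ratios}
$$
b_i=\frac{\alpha_iV_i}{2\eta_i},
$$
which compare the permanent impact $\alpha_i$ of asset $i$ with its instantaneous impact $\eta_i/V_i$. Suppose that the day is longer than a threshold, which depends neither on the orders nor on the sampling. Our main result (Corollary \ref{cor:main}) is that \emph{the self-confirming covariance is unique for all order distributions and all sampling frequencies if and only if $b_1=\dots=b_d$}. The ``only if'' part holds for every length of the day.

We also describe both sides of this alternative. With equal ratios and an infinite horizon, a change of variables turns the problem into a strictly convex program, and repeated estimation converges from any initial risk model (Theorem \ref{thm:convex}). With unequal ratios, hedging can create the correlation that justifies it. For two independent assets with independent orders, in the limit of a long and finely sampled day, we find all the self-confirming covariances: one up to an explicit order size, and exactly three beyond it (Theorem \ref{thm:three}). For two assets with any fundamental covariance and any horizon, large orders in the asset with the smaller ratio and fine sampling lead to two stable self-confirming correlations, which tend to
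$$
\pm\sqrt{\frac{1+y^2}{1+y^3}},\qquad\text{where } y>1\ \text{ solves }\ y^2-y+1=\frac{\max b_i}{\min b_i}
$$
(Theorem \ref{thm:large}). This limit approaches $\pm100\%$ as the two ratios approach each other.

The idea of a loop between perceived and realized risk is not ours. Danielsson, Shin and Zigrand \cite{DSZ} define equilibrium risk as a fixed point of this kind for traders under Value-at-Risk constraints, and obtain correlated returns from independent shocks. Closest in spirit, Raffaelli and Marsili \cite{RM} feed historical correlations into mean-variance portfolios that move prices, and find an instability above a critical volume; see also \cite{ABMP}. In overlapping generations economies, Spiegel \cite{Spiegel} finds $2^d$ equilibria with $d$ securities, and Watanabe \cite{Watanabe} shows that returns can be strongly correlated when dividends and supplies are not. The multiplicity in \cite{Spiegel} is already present with one security. Ours has a different source, since on a long day it disappears with one asset, and more generally with equal ratios. Our fixed points are also performatively stable points in the sense of \cite{PZMH}, where uniqueness and convergence are obtained for weak feedback; see \cite{Noguer} for portfolios with feedback on expected returns. Our uniqueness results put no bound on the size of the orders. To our knowledge the loop has not been closed before in an execution game, and neither the criterion nor the exact count appears in these works. The term ``self-confirming'' is borrowed from \cite{FL}.

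Section \ref{sec:model} defines self-confirming covariances, proves that they exist and introduces two limiting regimes. Section \ref{sec:equal} treats equal impact ratios. Section \ref{sec:unequal} treats unequal ratios, and ends with comments and with the points that we leave open.

\section{Trading On A Perceived Covariance}\label{sec:model}

Throughout, $|\cdot|$ is the Euclidean or operator norm, $\langle P,Q\rangle=\Tr(PQ^\top)$, and $\|\cdot\|$ is the associated norm. Inequalities between symmetric matrices are those of quadratic forms.

\subsection{The Mean Field Game Model}
A continuum of agents trades $d$ assets during a day $[0,T]$. As in \cite{LM}, prices follow
$$
\dd{\bf S}_t=\dd{\bf W}_t+\A\boldsymbol\mu_t\dd t,\qquad \A=\diag(\alpha_1,\dots,\alpha_d)>0,
$$
where $\bf W$ is a Brownian motion with \emph{fundamental covariance} $\Sigma>0$, and $\boldsymbol\mu$ is the average trading speed. Trading asset $i$ at speed $v$ costs $\eta_iv^2/V_i$ per unit of time, and we set $\V=\diag(V_i/4\eta_i)>0$. All agents have the risk aversion $\gamma>0$.

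We depart from \cite{LM} in two ways. Orders must be completed at time $T$, which amounts to an infinite terminal penalty. More importantly, the risk term involves a \emph{risk model} $\widehat\Sigma>0$ that may differ from $\Sigma$. Given $\boldsymbol\mu$, an agent with inventory ${\bf q}_0$ thus minimizes
$$
\int_0^T\Big(\frac14\,\dot{\bf q}\cdot\V^{-1}\dot{\bf q}+\frac\gamma2\,{\bf q}\cdot\widehat\Sigma{\bf q}-{\bf q}\cdot\A\boldsymbol\mu\Big)\dd t,\qquad {\bf q}(0)={\bf q}_0,\quad{\bf q}(T)=0 .
$$
This problem is strictly convex and its Euler--Lagrange equation is linear. Averaging over the agents, we see that $\boldsymbol\mu$ is an equilibrium if and only if $\boldsymbol\mu=\dot{\bf E}$, where the average inventory $\bf E$ solves the equation of \cite[Section 2.3]{LM}:
\begin{equation}\label{eq:E}
\ddot{\bf E}=-2\V\A\dot{\bf E}+2\gamma\V\widehat\Sigma{\bf E},\qquad {\bf E}(0)=E_0,\quad {\bf E}(T)=0.
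\end{equation}
In the variables
$$
x=\V^{-1/2}{\bf E},\qquad K=2\gamma\V^{1/2}\widehat\Sigma\V^{1/2},\qquad B=2\V\A=\diag(b_1,\dots,b_d),
$$
equation \eqref{eq:E} reads
\begin{equation}\label{eq:x}
\ddot x+B\dot x=Kx,\qquad x(0)=x_0,\quad x(T)=0 .
\end{equation}
Note that $K$ and $\widehat\Sigma$ have the same correlations. We also allow $T=\infty$, in which case the terminal condition means $x\in H^1(0,\infty)$.

\begin{lemma}\label{lem:ode}
Let $K>0$, let $B$ be any symmetric matrix and let $T\in(0,\infty]$.
\begin{enumerate}[label=(\roman*)]
\item Problem \eqref{eq:x} has a unique solution $x(t)=X(t)x_0$, and $X\in H^1(0,T)$ depends smoothly on $(K,B)$.
\item If $T=\infty$, then $X(t)=e^{-tR}$, where $R=R(K,B)$ is smooth, its eigenvalues have positive real parts, and $R^2-BR=K$.
\item If $B\ge0$, then $\int_0^T|\dot x|^2\le C(1+|K|)^{1/2}|x_0|^2$, where $C$ depends only on $|B|$ and $\min(T,1)$. Moreover the diagonal entries of $R$ are positive.
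\end{enumerate}
\end{lemma}
\begin{proof}
Set $\mathfrak a(x,y)=\int_0^T(\dot x\cdot\dot y-B\dot x\cdot y+Kx\cdot y)$ and $J(x)=\int_0^T(|\dot x|^2+Kx\cdot x)$. When $x(T)=0$ we have $\mathfrak a(x,x)=J(x)+\frac12Bx(0)\cdot x(0)$. Hence $\mathfrak a$ is coercive on $H^1_0$, and (i) follows from the Lax--Milgram Theorem. If $T=\infty$, uniqueness gives $X(t+s)=X(t)X(s)$, and (ii) follows since $X\in L^2$ and $R=-\dot X(0)$.

For (iii), let $y=(1-t/h)_+x_0$ with $h=\min(T,1)(1+|K|)^{-1/2}$. As $x-y\in H^1_0$,
$$
J(x)\le\mathfrak a(x,x)=\mathfrak a(x,y)\le J(x)^{1/2}\Big(\int_0^h|\dot y-By|^2+Ky\cdot y\Big)^{1/2}.
$$
Thus $J(x)\le\big(2/h+2h|B|^2+h|K|\big)|x_0|^2$, which is the stated bound. Finally, for $T=\infty$ and $x_0\ne0$, an integration by parts gives $Rx_0\cdot x_0=\mathfrak a(x,x)>0$.
\end{proof}

\subsection{Self-Confirming Covariances}
The day is divided into $M$ bins of length $\delta=T/M$, and $\Delta_nf=f(n\delta)-f((n-1)\delta)$. Days are independent and identically distributed. The initial imbalance $E_0$ is independent of $\bf W$ and has covariance $\Gamma\ge0$. The naive estimator of \cite[Section 3.1]{LM} is the sample covariance of $\Delta_n{\bf S}$ across days. As the number of days grows, it converges to $\delta\Sigma+\A\Cov(\Delta_n{\bf E})\A$. Pooling the bins gives the perceived covariance per unit of time. We say that $\widehat\Sigma$ is \emph{self-confirming} if
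\begin{equation}\label{eq:sc}
\widehat\Sigma=\Sigma+\frac1T\sum_{n=1}^M\A\Cov(\Delta_n{\bf E})\A,\qquad\text{with $\bf E$ given by \eqref{eq:E}.}
\end{equation}
Agents anticipate the flow of the day correctly, as in \cite{LM}. Their risk model is simply estimated from raw historical returns, and under \eqref{eq:sc} this estimate never contradicts it.

Let us set
$$
K_0=2\gamma\V^{1/2}\Sigma\V^{1/2},\qquad G=\frac\gamma M\,\V^{1/2}\A\Gamma\A\V^{1/2},\qquad Y=BXB^{-1}.
$$
The matrices $K_0$ and $G$ are diagonal exactly when $\Sigma$ and $\Gamma$ are. Since $\V^{1/2}\A\V^{1/2}=B/2$, equation \eqref{eq:sc} is equivalent to $K=\Phi(K)$, where
\begin{equation}\label{eq:Phi}
\begin{gathered}
\Phi(K)=K_0+Q(K),\\
Q(K)=\frac2\delta\sum_{n=1}^M\Delta_nY\,G\,\Delta_nY^\top=2\int_0^T(\Pi_\delta\dot Y)\,G\,(\Pi_\delta\dot Y)^\top\dd t .
\end{gathered}
\end{equation}
Here $\Pi_\delta$ is the orthogonal projection of $L^2$ that averages over each bin. For a given $G$, the last expression also makes sense for $T=\infty$ and for $\delta=0$, with $\Pi_0={\rm Id}$. We write $\Phi_{T,\delta}$ when these parameters vary. \emph{Repeated estimation} with weight $\beta\in(0,1]$ is the iteration
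\begin{equation}\label{eq:learn}
K^{(n+1)}=(1-\beta)K^{(n)}+\beta\,\Phi(K^{(n)}).
\end{equation}
A fixed point $K$ is \emph{nondegenerate} if $\det(I-\Phi'(K))\neq0$, and the sign of this determinant is its \emph{index}.

\begin{proposition}\label{prop:exist}
A self-confirming covariance always exists. If there are finitely many and all are nondegenerate, their indices add up to $1$. Every orbit of \eqref{eq:learn} stays in a compact set of positive definite matrices.
\end{proposition}
\begin{proof}
By Lemma \ref{lem:ode} we have $\Phi(K)\ge K_0$ and $\Tr\Phi(K)\le C(1+|K|)^{1/2}$. Hence, for every large $c_0$, the map $\Phi$ sends the closure of the bounded convex open set
$$
\Omega=\{K:\ K>K_0/2,\ \Tr K<c_0\}
$$
into $\Omega$, and $\Omega$ contains all the fixed points. The Brouwer degree of ${\rm Id}-\Phi$ on $\Omega$ is therefore $1$. The same two bounds give the last claim.
\end{proof}

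Observe that, for given $(B,K_0,G)$, one set $\Omega$ works for all $T\ge1$ and all $\delta$.

\subsection{Two Limiting Regimes}
The first regime is a long and finely sampled day. The second is a day of fixed length with large orders.

\begin{lemma}\label{lem:limits}
Both limits below hold in $C^1$ on compact subsets of $\{K>0\}$.
\begin{enumerate}[label=(\roman*)]
\item For fixed $(B,K_0,G)$, we have $\Phi_{T,\delta}\to\Phi_{\infty,0}$ as $T\to\infty$ and $\delta\to0$.
\item Fix $(B,K_0,T)$, and let $\lambda\to\infty$, $\lambda\delta\to0$ and $G/\lambda\to G^\sharp$. Then
$$
\lambda^{-2}\Phi(\lambda^2K)\to\Phi^\sharp(K):=2\int_0^\infty\dot Y^\sharp\, G^\sharp\,(\dot Y^{\sharp})^\top\dd t,\qquad Y^\sharp=Be^{-t\sqrt K}B^{-1}.
$$
\end{enumerate}
\end{lemma}
\begin{proof}
Let $R=R(K,B)$ and $R_-=R(K,-B)$. For large $T$, one checks that
$$
X(t)=\big(e^{-tR}-e^{-(T-t)R_-}e^{-TR}\big)\big(I-e^{-TR_-}e^{-TR}\big)^{-1}.
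$$
So $\dot X$, extended by zero, converges in $L^2(0,\infty)$ to $-Re^{-tR}$ as $T\to\infty$. The same holds for the derivatives in $K$, locally uniformly in $(K,B)$. Since $\Pi_\delta\to{\rm Id}$ uniformly on compact subsets of $L^2$, (i) follows. For (ii), the time change $t\mapsto\lambda t$ gives
\begin{equation}\label{eq:scaling}
\lambda^{-2}Q_{T,\delta}(\lambda^2K;B,G)=Q_{\lambda T,\lambda\delta}(K;B/\lambda,G/\lambda).
\end{equation}
Conjugation by $B/\lambda$ is conjugation by $B$, and $R(K,B/\lambda)\to R(K,0)=\sqrt K$. We conclude as for (i).
\end{proof}

\section{Equal Impact Ratios}\label{sec:equal}

In this section $B=bI$. Let $R$ be the symmetric matrix with $R>bI$ and $R^2-bR=K$, and write $R=\sum_ir_iP_i$ with rank one orthogonal projections $P_i$. Then $Y=X=\sum_i\phi_{r_i}P_i$, where
$$
\phi_r(t)=e^{-bt/2}\,\frac{\sinh\big((r-b/2)(T-t)\big)}{\sinh\big((r-b/2)T\big)}
$$
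if $T<\infty$, and $\phi_r(t)={\sf e}_r(t):=e^{-rt}$ if $T=\infty$. For scalar functions put $[f,g]=2\int(\Pi_\delta\dot f)(\Pi_\delta\dot g)$. With this notation,
\begin{equation}\label{eq:Qspec}
Q(K)=\sum_{i,j}[\phi_{r_i},\phi_{r_j}]\,P_iGP_j .
\end{equation}
We shall use a classical identity several times. If $\bar R=\sum_j\bar r_j\bar P_j$, then
\begin{multline}\label{eq:HS}
\big\langle f(R)-f(\bar R),\,g(R)-g(\bar R)\big\rangle\\
=\sum_{i,j}\big(f(r_i)-f(\bar r_j)\big)\big(g(r_i)-g(\bar r_j)\big)\Tr(P_i\bar P_j),
\end{multline}
and $\Tr(P_i\bar P_j)\ge0$. Thus monotonicity and Lipschitz bounds pass from scalar functions to matrices, for the norm $\|\cdot\|$.

\subsection{A Convex Program For The Infinite Horizon}
Define the decreasing function
$$
z(r)=\frac\delta2\coth\frac{\delta r}2,
$$
with $z(r)=1/r$ if $\delta=0$. Summing a geometric series, we get
\begin{equation}\label{eq:kernel}
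[{\sf e}_r,{\sf e}_{\bar r}]=\frac2{z(r)+z(\bar r)}.
\end{equation}
We take $Z=z(R)$ as the unknown. It ranges over the convex set of symmetric matrices with spectrum in $z((b,\infty))$. We have $K={\sf k}(Z)$, where the decreasing function ${\sf k}$ is defined by ${\sf k}(z(r))=r(r-b)$. Since $rz(r)$ is nondecreasing in $r$, the function $s\mapsto s\,{\sf k}(s)$ is decreasing too. By \eqref{eq:HS}, the map
$$
\mathcal G(Z)=Z\,{\sf k}(Z)-\tfrac12(ZK_0+K_0Z)
$$
therefore satisfies
\begin{equation}\label{eq:mono}
\big\langle\mathcal G(Z)-\mathcal G(\bar Z),Z-\bar Z\big\rangle\le-\lambda_{\min}(K_0)\,\|Z-\bar Z\|^2 .
\end{equation}
Let $h$ be a primitive of $2s\,{\sf k}(s)$.

\begin{theorem}\label{thm:convex}
Let $B=bI$, $T=\infty$ and $\delta\ge0$. For all $K_0>0$ and $G\ge0$, the map $\Phi$ has exactly one fixed point. It is ${\sf k}(Z^*)$, where $Z^*$ is the minimizer of the strictly convex function
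$$
F(Z)=\Tr\big(K_0Z^2+2GZ-h(Z)\big).
$$
Repeated estimation converges to it for every $K^{(0)}>0$ and every $\beta\in(0,1]$.
\end{theorem}
\begin{proof}
By \eqref{eq:Qspec} and \eqref{eq:kernel}, $Q=Q(K)$ is the unique solution of
\begin{equation}\label{eq:lyap}
ZQ+QZ=2G .
\end{equation}
Hence $K=\Phi(K)$ if and only if $\mathcal G(Z)=G$. As $\nabla F=2(G-\mathcal G)$, inequality \eqref{eq:mono} shows that $F$ is strictly convex. Together with Proposition \ref{prop:exist}, this proves the first two claims.

For the last one we show that $F$ is a Lyapunov function, as in the concave-convex procedure \cite{YR}. Let $\bar K=(1-\beta)K+\beta\Phi(K)$, and let $\bar Z$ correspond to $\bar K$. The function $P\mapsto\Tr h(\sqrt P)$ has gradient ${\sf k}(\sqrt P)$, so it is strictly concave by \eqref{eq:HS}. Thus
$$
\Tr h(Z)-\Tr h(\bar Z)\le-\langle\bar K,\bar Z^2-Z^2\rangle,
$$
with strict inequality unless $\bar K=K$. On the other hand, \eqref{eq:lyap} and $Q\ge0$ give
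$$
2\langle G,\bar Z-Z\rangle=\big\langle Q,\bar Z^2-Z^2-(\bar Z-Z)^2\big\rangle\le\langle Q,\bar Z^2-Z^2\rangle .
$$
Adding these inequalities and using \eqref{eq:HS} once more, we obtain
$$
F(\bar Z)-F(Z)\le\langle\Phi(K)-\bar K,\bar Z^2-Z^2\rangle=\frac{1-\beta}\beta\,\langle\bar K-K,\bar Z^2-Z^2\rangle\le0 .
$$
So $F$ decreases strictly at each step, except at the fixed point. Orbits are relatively compact, hence the fixed point is their only limit point.
\end{proof}

\begin{remark}
For $\delta=0$ the fixed point solves $R=bI+G+\frac12(K_0R^{-1}+R^{-1}K_0)$. Since $|R^{-1}|\le1/b$, we get $K=G^2+O(1+|G|)$ for fixed $(b,K_0)$. With a frozen risk model the excess covariance is linear in the covariance of the orders; the feedback makes it quadratic. For instance, if $G=\lambda\left(\begin{smallmatrix}1&\varrho\\\varrho&1\end{smallmatrix}\right)$ and $\lambda\to\infty$, the perceived correlation tends to $2\varrho/(1+\varrho^2)$.
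\end{remark}

\subsection{Uniqueness With A Finite Horizon}
We now return to $T<\infty$. A direct perturbation of Theorem \ref{thm:convex} would require a horizon that depends on the size of the orders. This would not be enough, because the multiplicity of Section \ref{sec:unequal} appears for large orders. We avoid the difficulty by solving the fixed point equation for $G$.

Let $r_0>b$ be defined by $r_0(r_0-b)=\lambda_{\min}(K_0)$. It is the slowest rate of liquidation under the fundamental covariance.

\begin{theorem}\label{thm:unique}
There is an absolute constant $C_*$ with the following property. If $B=bI$ and
$$
T\ge T_0:=\frac{C_*}{r_0}\log\frac{r_0^2+2d\,|K_0|}{\lambda_{\min}(K_0)},
$$
then the self-confirming covariance is unique for every $M\ge1$ and every $\Gamma\ge0$.
\end{theorem}
\begin{proof}
For $M=1$ the map $\Phi$ is constant, so let $\delta\le T/2$. By \eqref{eq:scaling} we may assume $r_0=1$, and then $b<1$. Fixed points satisfy $K\ge K_0$, so we only consider rates $r,\bar r\ge1$. Below, $T$ is larger than an absolute constant, $C$ denotes absolute constants, and $w(r)=e^{-3rT/4}$. From $z'(r)=-\delta^2/(4\sinh^2(\delta r/2))$ and $s\le\sinh s\le se^s$ we get
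\begin{equation}\label{eq:zbounds}
z(r)\le CT,\qquad r^{-2}e^{-rT/2}\le|z'(r)|\le1 .
\end{equation}

We first compare $[\phi_r,\phi_{\bar r}]$ with \eqref{eq:kernel}. Extend $\phi_r$ by zero after $T$, and set $\theta_r=\phi_r-{\sf e}_r$. Then $\theta_r(t)=-e^{-rt}$ for $t\ge T$, and
$$
\theta_r(t)=\frac{e^{-rT}}{1-e^{-(2r-b)T}}\Big(e^{-(r-b)T-rt}-e^{-(r-b)(T-t)}\Big)\qquad\text{for } t\le T.
$$
Hence $|\dot\theta_r|+|\ddot\theta_r|+|\partial_r\dot\theta_r|\le Cw(r)$ for $t\ne T$. Consider
$$
\mathcal R(r,\bar r):=[\phi_r,\phi_{\bar r}]-[{\sf e}_r,{\sf e}_{\bar r}]=[\theta_r,\phi_{\bar r}]+[{\sf e}_r,\theta_{\bar r}] .
$$
We have $|[f,g]|\le2\|\dot f\|_{L^1}\|\dot g\|_{L^\infty}$, and both $\phi_{\bar r}$ and ${\sf e}_r$ decrease from $1$ to $0$. Therefore $|\mathcal R|\le C(w(r)+w(\bar r))$ and $|[\partial_r\theta_r,\phi_{\bar r}]|\le Cw(r)$. The other term of $\partial_r\mathcal R$ is handled by a summation by parts:
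$$
[\partial_r{\sf e}_r,\theta_{\bar r}]=2\sum_{n\ge1}n\,e^{-rn\delta}\big(\Delta_{n+1}\theta_{\bar r}-\Delta_n\theta_{\bar r}\big).
$$
The second difference is bounded by $C\delta^2w(\bar r)$ for $n\ne M$, and by $C\delta\, w(\bar r)$ for $n=M$. Since $\sum_nn\delta^2e^{-rn\delta}=|z'(r)|$ and $Te^{-rT}\le Cw(r)$, we obtain
$$
|\partial_r\mathcal R(r,\bar r)|\le C\big(w(r)+w(\bar r)|z'(r)|\big).
$$

Next, let $\sigma=\frac12(z(r)+z(\bar r))$. For large $T$ we have $|\sigma\mathcal R|\le1/2$. The symmetric function
$$
\Xi(r,\bar r):=\frac1{[\phi_r,\phi_{\bar r}]}-\sigma=-\frac{\sigma^2\mathcal R}{1+\sigma\mathcal R}
$$
then satisfies
$$
|\Xi|\le CT^2\big(w(r)+w(\bar r)\big),\qquad|\partial_r\Xi|\le CT^2\big(w(r)+w(\bar r)|z'(r)|\big).
$$
In particular $f(r):=r(r-b)\,\Xi(r,r)$ satisfies $|f'(r)|\le CT^2r^2w(r)$. By \eqref{eq:zbounds}, $r^2w(r)\le Ce^{-T/8}|z'(r)|$. It follows that $f(r)$ and $\Xi(r,\bar r)$ are Lipschitz functions of $z(r)$, with the constant $\epsilon_T=Ce^{-T/16}$, uniformly in $\bar r$.

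Finally, let $K$ be a fixed point. Inverting \eqref{eq:Qspec} with $Q=K-K_0$, we find
$$
G=\mathcal G(Z)+f(R)-\mathcal E(R,R),\qquad\mathcal E(R,\bar R):=\sum_{i,j}\Xi(r_i,\bar r_j)\,P_iK_0\bar P_j .
$$
Let $\bar K$ be another fixed point. By \eqref{eq:HS}, $\|f(R)-f(\bar R)\|\le\epsilon_T\|Z-\bar Z\|$, and
\begin{align*}
\|\mathcal E(R,R)-\mathcal E(\bar R,R)\|&=\Big\|\sum_j\big(\Xi(R,r_j)-\Xi(\bar R,r_j)\big)K_0P_j\Big\|\\
&\le d\,|K_0|\,\epsilon_T\|Z-\bar Z\|.
\end{align*}
The same bound holds for $\mathcal E(\bar R,R)-\mathcal E(\bar R,\bar R)$. Together with \eqref{eq:mono}, this gives
$$
\lambda_{\min}(K_0)\|Z-\bar Z\|\le\|\mathcal G(Z)-\mathcal G(\bar Z)\|\le\epsilon_T\,(1+2d|K_0|)\,\|Z-\bar Z\| .
$$
Set $\Lambda=(1+2d|K_0|)/\lambda_{\min}(K_0)$, and note that $\Lambda\ge3$. If $C_*$ is large enough and $T\ge C_*\log\Lambda$, then $\epsilon_T\Lambda<1$, and so $Z=\bar Z$.
\end{proof}

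\section{Unequal Impact Ratios}\label{sec:unequal}

\subsection{Two Independent Assets}
Let $d=2$, $T=\infty$, $\delta=0$, $K_0=\diag(k_1,k_2)$ and $G=\diag(g_1,g_2)$. Thus neither the fundamental prices nor the orders are correlated. We start by computing $\Phi$. Write $m=b_1/b_2$ and $\kappa=K_{12}$, and for $R=R(K,B)$ put
$$
a=R_{11},\qquad c=R_{22},\qquad\tau=a+c,\qquad D=\det R,\qquad p=ac-D .
$$
By Lemma \ref{lem:ode}, $a,c,D>0$. The Cayley--Hamilton Theorem gives $K=(\tau I-B)R-DI$. Since $K_{ii}>0$, we get $\tau>\max(b_1,b_2)$. Set
$$
U=\frac{\tau-b_1}m,\qquad W=m(\tau-b_2),\qquad\zeta=\frac1\tau\Big(\frac{g_2}U-\frac{g_1}W\Big).
$$
The same formula for $K$ then yields
\begin{equation}\label{eq:K2}
\begin{gathered}
K_{11}=a(a-b_1)+p,\qquad K_{22}=c(c-b_2)+p,\qquad\kappa^2=UWp,\\
\widetilde R:=BRB^{-1}=\begin{pmatrix}a&\kappa/U\\\kappa/W&c\end{pmatrix}.
\end{gathered}
\end{equation}
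As $Y=e^{-t\widetilde R}$, the matrix $Q$ is the unique solution of $\widetilde R^{-1}Q+Q\widetilde R^{-\top}=2G$. Using $D\widetilde R^{-1}=\tau I-\widetilde R$, one checks that
\begin{equation}\label{eq:Q2}
Q=\frac1\tau\big(DG+\widetilde RG\widetilde R^\top\big).
\end{equation}
In coordinates,
\begin{equation}\label{eq:Phi2}
\begin{gathered}
\Phi_{11}=k_1+g_1a+p\,\zeta W,\qquad\Phi_{22}=k_2+g_2c-p\,\zeta U,\qquad\Phi_{12}=\ell\,\kappa,\\
\ell:=\frac1\tau\Big(\frac{g_1a}W+\frac{g_2c}U\Big)=\frac{g_1}W+\zeta c=\frac{g_2}U-\zeta a .
\end{gathered}
\end{equation}
The factor $\ell$ is the gain from believed to observed covariance. The same computation applies to $\Phi^\sharp$ when $G^\sharp$ is diagonal: one keeps $m$, and replaces $b_i$ and $k_i$ by $0$.

There is exactly one diagonal fixed point. It has $R=\diag(r_1,r_2)$, where $r_i$ is the positive root of
\begin{equation}\label{eq:ri}
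r_i^2-(b_i+g_i)r_i-k_i=0 .
\end{equation}

\begin{theorem}\label{thm:three}
In this setting, suppose $m>1$. There is a unique $g_2^*\in(0,\infty)$ such that $g_2>g_2^*$ is equivalent to
\begin{equation}\label{eq:threshold}
(m-1)\Big(r_2^2-\frac{g_1r_1(r_1+r_2)}{m(r_1+r_2)-b_1}\Big)>2r_1r_2+k_1+mk_2 .
\end{equation}
\begin{enumerate}[label=(\roman*)]
\item If $g_2\le g_2^*$, the diagonal matrix is the only fixed point of $\Phi$.
\item If $g_2>g_2^*$, there are exactly three. One is the diagonal matrix, which is unstable under repeated estimation. The other two have the same variances and opposite nonzero correlations.
\item If $g_2\ne g_2^*$, the number of fixed points of $\Phi_{T,\delta}$ is the same for all large $T$ and small $\delta$.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{The diagonal fixed point.} By \eqref{eq:K2} and \eqref{eq:Phi2}, $\Phi'$ is diagonal at this point in the coordinates $(K_{11},K_{22},\kappa)$. Its entries are $g_1/(2r_1-b_1)$ and $g_2/(2r_2-b_2)$, which lie in $[0,1)$, and the value $L$ of $\ell$ at $(a,c)=(r_1,r_2)$. So for $L\neq1$ the index is the sign of $1-L$, and the point is unstable if $L>1$.

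Let $\mathcal D$ be the left side of \eqref{eq:threshold} minus its right side. Using \eqref{eq:ri} and $W-(\tau-b_1)=(m-1)\tau$, we find
$$
\tau(\tau-b_1)(L-1)=\mathcal D,\qquad\text{where }\tau=r_1+r_2 .
$$
The function $\tau/(m\tau-b_1)$ is decreasing, so $\mathcal D/r_2^2$ increases strictly with $r_2$, hence with $g_2$. Its limit is $m-1>0$. At $g_2=0$ we have $L<1$, because $g_1<r_1-b_1<W$. This defines $g_2^*$, and $L-1$ has the sign of $g_2-g_2^*$.

\emph{There is at most one fixed point with $\kappa>0$.} By \eqref{eq:K2}, $(\tau,c,D)$ are smooth coordinates on $\{\kappa>0\}$. There the fixed point equations are $\ell=1$ and $F_1=F_2=0$, where $F_i=K_{ii}-\Phi_{ii}$. Put $\xi=\zeta W-1$ and $\nu=\zeta U+1$, which depend on $\tau$ only. On the set $\{\ell=1\}$, the last two expressions of $\ell$ give
\begin{equation}\label{eq:onl}
\xi c=W-g_1-c,\qquad\nu a=g_2-U+a .
\end{equation}
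Recall that $W=m\tau-b_1$ and $U=\tau/m-b_2$. Thus $a-b_1-g_1=\xi c-(m-1)\tau$ and $c-b_2-g_2=(1-1/m)\tau-\nu a$. Substituting in \eqref{eq:K2} and \eqref{eq:Phi2}, we obtain on $\{\ell=1\}$
$$
F_1=\xi D-(m-1)\tau a-k_1,\qquad F_2=\Big(1-\frac1m\Big)\tau c-\nu D-k_2 .
$$
At a fixed point, $F_1=0$ forces $\xi>0$. Hence $\zeta>0$ and $W-g_1=\zeta Wc>0$, so that $\tau$ belongs to
$$
\mathcal I=\{\tau>b_1:\ \xi(\tau)>0,\ W(\tau)>g_1\}.
$$
The ratio $W/U=m^2(\tau-b_2)/(\tau-b_1)$ is decreasing. Therefore $\tau\zeta W=g_2W/U-g_1$ and $\tau\zeta U=g_2-g_1U/W$ are nonincreasing. It follows that $\mathcal I$ is an interval, on which $\xi$ and $\nu$ are positive and decreasing. For $\tau\in\mathcal I$, the equation $\ell=1$ means
$$
c=c(\tau):=\frac{W-g_1}{1+\xi},
$$
which is an increasing function. Eliminating $D$ and using \eqref{eq:onl}, we get on $\{\ell=1\}$
$$
\nu F_1+\xi F_2=(m-1)\tau\Big(\frac{\xi c}m-\nu a\Big)-k_1\nu-k_2\xi=\tau\,\Theta(\tau),
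$$
where
$$
\Theta(\tau)=(m-1)\Big(U+\Big(1-\frac1m\Big)c(\tau)-b_2-\frac{g_1}m-g_2\Big)-\frac{k_1\nu+k_2\xi}\tau .
$$
Every term is nondecreasing, and $\Theta'\ge(m-1)/m>0$ on $\mathcal I$. So $\tau$ is unique. It determines $c$, and then $F_1=0$ determines $D$.

\emph{Such a fixed point is nondegenerate.} Suppose that the differentials of $\ell$, $F_1$ and $F_2$ vanish on a vector $(\dot\tau,\dot c,\dot D)$. Since $\partial_c\ell=\zeta>0$, this vector is tangent to the surface $c=c(\tau)$. Then $\Theta'\dot\tau=0$, so $\dot\tau=\dot c=0$. Finally $\xi\dot D=0$.

\emph{Conclusion.} The map $\Phi$ commutes with $\kappa\mapsto-\kappa$. So the nondiagonal fixed points, if any, form one pair, and contribute $\pm2$ to the sum of the indices. By Proposition \ref{prop:exist}, the pair is present if $L>1$ and absent if $L<1$. It is absent if $L=1$ as well, since otherwise it would persist for slightly smaller $g_2$. This proves (i) and (ii). When $L\ne1$ all fixed points are nondegenerate, and (iii) follows from Lemma \ref{lem:limits}(i) applied on $\overline\Omega$.
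\end{proof}

For example, take $B=\diag(2,1)$, $K_0=\frac17\diag(10,25)$ and $G=\frac17\diag(0,40)$. The two correlated solutions are
$$
K=\begin{pmatrix}4&\pm6\sqrt2\\\pm6\sqrt2&43\end{pmatrix},
$$
with $(a,c,D)=(3,7,20)$. Their correlation is about $\pm65\%$, although nobody starts the day with a net order to execute in Asset 1 on aggregate.

\subsection{Large Orders}
From now on $T$ is finite and arbitrary. In this subsection $\Sigma$ need not be diagonal.

\begin{theorem}\label{thm:large}
Let $d=2$ and $m=b_1/b_2>1$, and set $y=\frac12(1+\sqrt{4m-3})$. Fix $T$ and $\Sigma>0$, and take a sequence of pairs $(M,\Gamma)$ such that
$$
\Gamma_{22}/M\to\infty,\qquad\Gamma_{22}/M^2\to0,\qquad\Gamma_{11}/\Gamma_{22}\to0 .
$$
Far enough along the sequence, there are two self-confirming covariances that are locally attracting under repeated estimation, for every $\beta\in(0,1]$. Their correlations converge to $\rho$ and $-\rho$, where
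$$
\rho^2=\frac{1+y^2}{1+y^3}.
$$
\end{theorem}
\begin{proof}
Lemma \ref{lem:limits}(ii) applies with $\lambda=G_{22}$ and $G^\sharp=\diag(0,1)$. The map $\Phi^\sharp$ commutes with $\kappa\mapsto-\kappa$. By $C^1$ convergence, it is enough to find a fixed point of $\Phi^\sharp$ with correlation $\rho$, at which the differential has its spectrum in the open unit disc.

On $\{\kappa>0\}$ we use the coordinates $c,u,v>0$ defined by the first identity below. The second one is \eqref{eq:Q2}:
$$
\sqrt K=c\begin{pmatrix}u^2+v^2&u\\u&1\end{pmatrix},\qquad\Phi^\sharp(K)=\frac c{1+u^2+v^2}\begin{pmatrix}m^2u^2&mu\\mu&1+v^2\end{pmatrix}.
$$
The square root of a $2\times2$ matrix $P>0$ is proportional to $P+\sqrt{\det P}\,I$. So, with $s=mu+v$, the map $\Phi^\sharp$ reads
$$
(c,u,v)\mapsto\Big(\sqrt c\;j(u,v),\ \frac{mu}{1+vs},\ \frac{\sqrt{muv(1+s^2)}}{1+vs}\Big)
$$
for some smooth function $j>0$. Recall that $m=y^2-y+1$, and take
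$$
u^2=\frac{y-1}{1+y^2},\qquad v=yu,\qquad c=j(u,v)^2 .
$$
Then $s=(1+y^2)u$, $1+vs=m$ and $1+s^2=my$, so this is a fixed point. Its squared correlation is $1/(1+v^2)=(1+y^2)/(1+y^3)$.

The differential is block triangular, with the eigenvalue $1/2$ in the direction of $c$. In the variables $(\log u,\log v)$, the other block is
$$
\begin{pmatrix}1-n_1&-n_2\\[2pt]\frac12+\frac{y-1}y-n_1&\frac12+\frac{y-1}m-n_2\end{pmatrix},\qquad n_1=\frac{y(y-1)}{1+y^2},\quad n_2=n_1\Big(1+\frac{2y}m\Big).
$$
We have $n_1+n_2=2y(y-1)/m$ and $n_2/y-n_1/m=(y-1)/m$. Hence the determinant of this block is $1/2$, and its trace is $3/2-\vartheta$ with $\vartheta=(y-1)(2y-1)/m\in(0,2)$. The trace is smaller than $3/2$ in absolute value, so both eigenvalues lie in the open unit disc.
\end{proof}

The same regime gives multiplicity for any number of assets.

\begin{theorem}\label{thm:multi}
Suppose that $b_1,\dots,b_d$ are not all equal. For every $T\in(0,\infty)$ and every $\Sigma>0$, there are a number of bins $M$ and a diagonal matrix $\Gamma>0$ for which at least two covariances are self-confirming.
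\end{theorem}
\begin{proof}
Let $G^\sharp=\diag(g_1,\dots,g_d)>0$. Then $K^\sharp=\diag(g_1^2,\dots,g_d^2)$ is a fixed point of $\Phi^\sharp$. A perturbation of the entry $(i,j)$ of $K^\sharp$ only involves assets $i$ and $j$, so \eqref{eq:Phi2} applies. Thus the differential at $K^\sharp$ multiplies each diagonal entry by $1/2$, and the entry $(i,j)$ by
$$
L_{ij}=\frac{(b_j/b_i)\,g_i^2+(b_i/b_j)\,g_j^2}{(g_i+g_j)^2}.
$$
Assume $m=b_1/b_2>1$. The sign of $1-L_{12}$ is that of $(1-1/m)g_1^2+2g_1g_2-(m-1)g_2^2$, which changes at one positive value of $g_2/g_1$. Choose $(g_1,g_2)$ at this value. For $i<j$, the quantity $(g_i+g_j)^2(1-L_{ij})$ is a nonzero polynomial in $g_j$, since its linear coefficient is $2g_i$. So we can choose $g_3,\dots,g_d$ in turn such that $L_{ij}\ne1$ for all the other pairs. Moving $g_2$ slightly, to the appropriate side, we get
$$
\det\big(I-(\Phi^\sharp)'(K^\sharp)\big)=2^{-d}\prod_{i<j}(1-L_{ij})<0 .
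$$
Now let $\lambda=\sqrt M$, and choose $\Gamma$ such that $G=\lambda G^\sharp$. For large $M$, Lemma \ref{lem:limits}(ii) shows that $\Phi$ has a nondegenerate fixed point of index $-1$. By Proposition \ref{prop:exist}, it is not the only one.
\end{proof}

Theorems \ref{thm:unique} and \ref{thm:multi} together give our main result.

\begin{corollary}\label{cor:main}
Given $\A$, $\V$, $\gamma$ and $\Sigma$, there is $T_0$ such that the following are equivalent for every finite $T\ge T_0$:
\begin{enumerate}[label=(\roman*)]
\item the self-confirming covariance is unique for every $M\ge1$ and every $\Gamma\ge0$;
\item the ratio $\alpha_iV_i/\eta_i$ does not depend on $i$.
\end{enumerate}
\end{corollary}

\subsection{A Fixed Sampling Frequency}
So far multiplicity was obtained with short bins. In practice the bins are given; they last five minutes in \cite{LM}. The next result applies to any given bins. Let $\varphi$ solve
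$$
\ddot\varphi+b_1\dot\varphi=k_1\varphi,\qquad\varphi(0)=1,\quad\varphi(T)=0.
$$
Then $\varphi(\delta)$ is the fraction of the crowd's order in Asset 1 that remains after one bin, when this asset is traded alone with its fundamental variance.

\begin{proposition}\label{prop:bins}
Let $d=2$, $K_0=\diag(k_1,k_2)$ and $G=\diag(0,g)$, with $T$ and $M\ge2$ fixed. If $\varphi(\delta)>b_2/b_1$, then for all large $g$ there are self-confirming covariances with positive, negative and zero correlation.
\end{proposition}
\begin{proof}
The map $\Phi$ preserves diagonal matrices, so it has a diagonal fixed point by Brouwer's Theorem. Any such point has the form $\diag(k_1,k)$. There $X=\diag(\varphi,\chi)$ and $k=k_2+g[\chi,\chi]$, where $\ddot\chi+b_2\dot\chi=k\chi$. Since $[\chi,\chi]\ge2/T$, we have $k\to\infty$ as $g\to\infty$. Then $\chi\to0$ boundedly on $(0,T]$.

The function $\psi=\partial_\kappa X_{12}$ vanishes at $0$ and $T$, and solves $\ddot\psi+b_1\dot\psi-k_1\psi=\chi$. So $f=k\psi-\chi+\varphi$ vanishes at $0$ and $T$, and solves
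$$
\ddot f+b_1\dot f-k_1f=k_1\chi-(b_1-b_2)\dot\chi .
$$
Multiplying by $f$ and integrating by parts gives $\|f\|_{H^1}\le C\|\chi\|_{L^2}\to0$. Hence $k\psi\to-\varphi$ on $(0,T]$. With $m=b_1/b_2$, we deduce that
$$
\partial_\kappa\Phi_{12}=mg[\psi,\chi]=m\,\frac{k-k_2}k\,\frac{[k\psi,\chi]}{[\chi,\chi]}\longrightarrow m\,\varphi(\delta)>1,
$$
because only the first bin contributes in the limit. Thus, for large $g$, we have $\partial_\kappa\Phi_{12}>1$ at every diagonal fixed point.

Fix such a $g$. Modify $\Phi$ by replacing $\Phi_{12}$ with $\max(\Phi_{12},0)+\epsilon$. For small $\epsilon>0$ the new map still sends $\overline\Omega$ into itself. It has a fixed point $K^\epsilon$, with $\kappa^\epsilon>0$ and $\Phi_{12}(K^\epsilon)<\kappa^\epsilon$. Let $K$ be a limit point as $\epsilon\to0$. If $K_{12}=0$, then $K$ is a diagonal fixed point of $\Phi$ with $\partial_\kappa\Phi_{12}\le1$, which is excluded. So $K_{12}>0$ and $K=\Phi(K)$. Changing the sign of $K_{12}$ gives the third solution.
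\end{proof}

\subsection{Stylized Facts \& Open Points}
Let us comment on the mechanism. Suppose that the crowd has to sell Asset 2 and believes that it is positively correlated with Asset 1. It hedges by selling Asset 1 at the open. Both prices fall together, and the estimator reports a positive correlation. With the opposite belief the crowd buys Asset 1, and this belief is confirmed too. The proof of Proposition \ref{prop:bins} shows that, for large orders, the gain of this loop is the product of $b_1/b_2$ and of the part $\varphi(\delta)$ of the hedge that survives the first bin. With equal ratios this gain is below one. It exceeds one when the hedging instrument has the larger ratio and the bins are short enough.

Theorem \ref{thm:large} shows that even the sign of the perceived correlation can be a matter of history. Its size there depends only on $b_1/b_2$; for $b_1=3b_2$ it is $\sqrt5/3\approx75\%$. The fact that $\rho\to1$ as $m\downarrow1$ does not conflict with Section \ref{sec:equal}. Indeed, \eqref{eq:threshold} can only hold if $r_2>2r_1/(m-1)$, so ever larger orders are needed as the ratios get closer.

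Three points remain open. We do not know whether equal ratios imply uniqueness for $T<T_0$. We have proved that the correlated solutions are stable only in the regime of Theorem \ref{thm:large}, and not throughout case (ii) of Theorem \ref{thm:three}. Finally, a large finite terminal penalty perturbs the boundary condition in \eqref{eq:x} smoothly, so that nondegenerate fixed points persist, but we have not extended Theorem \ref{thm:unique} to that case.

\begin{thebibliography}{99}

\bibitem{AC} R. Almgren and N. Chriss, \emph{Optimal execution of portfolio transactions}, Journal of Risk 3 (2000), no. 2, 5--39.

\bibitem{ABMP} M. Anufriev, G. Bottazzi, M. Marsili and P. Pin, \emph{Excess covariance and dynamic instability in a multi-asset model}, Journal of Economic Dynamics and Control 36 (2012), 1142--1161.

\bibitem{BL} D. Bertsimas and A. W. Lo, \emph{Optimal control of execution costs}, Journal of Financial Markets 1 (1998), 1--50.

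\bibitem{CL} P. Cardaliaguet and C.-A. Lehalle, \emph{Mean field game of controls and an application to trade crowding}, Mathematics and Financial Economics 12 (2018), 335--363.

\bibitem{CW} R. Cont and L. Wagalath, \emph{Running for the exit: distressed selling and endogenous correlation in financial markets}, Mathematical Finance 23 (2013), 718--741.

\bibitem{DSZ} J. Danielsson, H. S. Shin and J.-P. Zigrand, \emph{Risk appetite and endogenous risk}, Financial Markets Group Discussion Paper 647, London School of Economics.

\bibitem{FL} D. Fudenberg and D. K. Levine, \emph{Self-confirming equilibrium}, Econometrica 61 (1993), 523--545.

\bibitem{Gueant} O. Gu\'eant, \emph{The Financial Mathematics of Market Liquidity: From Optimal Execution to Market Making}, Chapman and Hall/CRC, 2016.

\bibitem{LM} C.-A. Lehalle and C. Mouzouni, \emph{A mean field game of portfolio trading and its consequences on perceived correlations}, arXiv:1902.09606 (2019).

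\bibitem{Noguer} M. Noguer i Alonso, \emph{Anticipatory portfolio optimization}, arXiv:2606.04258 (2026).

\bibitem{PZMH} J. C. Perdomo, T. Zrnic, C. Mendler-D\"unner and M. Hardt, \emph{Performative prediction}, Proceedings of the 37th International Conference on Machine Learning (2020).

\bibitem{RM} G. Raffaelli and M. Marsili, \emph{Dynamic instability in a phenomenological model of correlated assets}, Journal of Statistical Mechanics (2006), L08001; arXiv:physics/0508159.

\bibitem{Spiegel} M. Spiegel, \emph{Stock price volatility in a multiple security overlapping generations model}, Review of Financial Studies 11 (1998), 419--447.

\bibitem{Watanabe} M. Watanabe, \emph{Price volatility and investor behavior in an overlapping generations model with information asymmetry}, Journal of Finance 63 (2008), 229--272.

\bibitem{YR} A. L. Yuille and A. Rangarajan, \emph{The concave-convex procedure}, Neural Computation 15 (2003), 915--936.

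\end{thebibliography}

\end{document}
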